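# From Quantified CTL to QBF with Sublinearly Many Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

QCTL adds quantifiers over atomic propositions to CTL. Under the structure semantics, Hossain and Laroussinie reduced its model-checking problem to QBF. To avoid a new quantifier alternation, their polynomial reduction stores a distance in every state. On a structure with $n$ states, this takes $\Theta(n\log n)$ auxiliary variables per Until.

We show that $O(n/\log^c n)$ variables are enough, for every constant $c$. A prenex QCTL formula of bounded temporal height translates in polynomial time into a prenex QBF with the same quantifier blocks and this many auxiliary variables per Until. The matrix is a general formula, not a CNF, and the degree of the polynomial depends on $c$ and on the height.

The proof gives certificates of $o(n)$ bits for connectivity and acyclicity that are checked by polynomial-size, constant-depth circuits with parity gates. Fagin, Stockmeyer and Vardi conjectured that connectivity is not in monadic NP, whatever the built-in relations. Our certificates show that this becomes false once the first-order part may count modulo 2. Without counting we obtain $o(\log n)$ bits per vertex, which leaves the conjecture itself open.

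## 1 Introduction

Temporal logics describe how a system may evolve, and model checking decides whether a finite system meets such a description. One successful method translates this question into propositional logic and calls a solver. Eventualities are the delicate part of the translation. To establish $\mathbf{AF}\,p$ or $\mathbf{AG}\,\mathbf{EF}\,p$, one must exclude justifications that run in a circle. The usual remedy gives each state a *rank* that has to decrease.

The logic QCTL extends CTL with propositional quantifiers. In the *structure semantics*, these range over the labellings of the given Kripke structure, and model checking is PSPACE-complete [18]. Hossain and Laroussinie [11, 12] reduced this problem to quantified Boolean formulas (QBF). They treat an Until over $n$ states in three ways:

- Unfolding needs no auxiliary variable, but may give a formula of exponential size.
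- The fixed-point method needs $n$ variables, but may add a quantifier alternation.
- The bit-vector method has polynomial size and adds no alternation, but spends $n\lceil\log(n+1)\rceil$ variables on ranks.

This leaves a basic question: how many variables does it take to evaluate an Until at all states, in polynomial size and without a new alternation?

Earlier work points to the answer $\Theta(n\log n)$. Binary ranks are also standard in answer set programming [13]. Encodings by transitive closure or vertex elimination use quadratically many variables in the worst case [14, 20]. One can store only every $t$-th level of ranks, but the formula must then bridge $t$ steps. Repeated squaring does this in size $n^{O(\log t)}$, which is optimal for bounded-depth formulas when $t\le\log\log n$ [21]. Restricted verifiers provably need the logarithm. Local proofs of acyclicity need $\Omega(\log n)$ bits per vertex [10], and Zhang recently showed that connectivity has nondeterministic communication complexity $\Omega(n\log n)$ [26].

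In finite model theory, Fagin, Stockmeyer and Vardi [8] conjectured that connectivity is not in monadic NP even with arbitrary built-in relations. In other words, $O(1)$ bits per vertex never convince a first-order verifier. The conjecture has been proved for built-in relations of degree $n^{o(1)}$ [22], for a built-in order [23], and for built-in graphs that exclude a minor [17]. To our knowledge, no polynomial-size formula with $o(n\log n)$ existential variables was known for connectivity or for acyclicity.

In this paper we show that less than one bit per state is enough. For every constant $c$, we prove the following.

1. All distances to a target set and all longest-walk lengths in a directed graph can be recovered and checked from $O(n/\log^c n)$ bits, in $\mathrm{AC}^0[\oplus]$. In $\mathrm{AC}^0$, $O(n\log n/(\log\log n)^c)$ bits suffice (Theorem 7).
2. Model checking a prenex QCTL formula $\Phi$ of bounded temporal height reduces in polynomial time to a prenex, non-CNF QBF with the same blocks and $O(|\Phi|\,n/\log^c n)$ auxiliary variables. For unbounded height, $(\delta+o(1))\,n|\Phi|$ variables suffice, for any fixed $\delta>0$ (Corollary 9).
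3. With built-in relations and a modulo-2 counting quantifier, one existential set quantifier defines connectivity (Corollary 10).
4. Every fixed formula of the modal $\mu$-calculus has a polynomial-size existential encoding with $O(n\log\log n)$ auxiliary variables, and with $O(n)$ on structures of bounded out-degree (Theorem 11).

The polynomials have large degree, so these results are not meant as practical encodings.

Section 2 fixes the definitions. Section 3 compresses the ranks and derives the reduction. Section 4 gives the applications to monadic NP and the $\mu$-calculus. The longest proof is in Appendix A.

## 2 Definitions

### 2.1 Kripke structures and QCTL

For a relation $E\subseteq V\times V$, we write $E(v)$ for the set of successors of $v$. The relation $E^j$ contains the pairs joined by a walk of exactly $j$ edges. We call $E$ *total* if every vertex has a successor. A *Kripke structure* is a triple $\mathcal K=\langle V,E,\ell\rangle$, where $V$ is finite, $E$ is total and $\ell:V\to2^{\mathsf{AP}}$. Throughout, $n=|V|\ge4$ and logarithms are in base 2.

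QCTL formulas are generated by
$$\varphi,\psi::=p\mid\neg\varphi\mid\varphi\vee\psi\mid\mathbf{EX}\varphi\mid\mathbf E\varphi\mathbf U\psi\mid\mathbf A\varphi\mathbf U\psi\mid\exists p.\varphi .$$
The temporal modalities have their usual meaning. The formula $\exists p.\varphi$ holds if $\varphi$ holds for some choice of the set of states labelled by $p$. CTL is the quantifier-free fragment. The *temporal height* of a formula is the nesting depth of its modalities.

A formula is *prenex* if it has the form $Q_1P_1\dots Q_kP_k.\varphi$, with $k\ge1$ blocks of quantifiers and $\varphi\in\mathrm{CTL}$. Every QCTL formula has a prenex equivalent, possibly with more quantifiers [18]. Our bounds refer to the prenex formula.

### 2.2 Encodings

Let $P$ be the set of quantified propositions. An *environment* $\varepsilon:P\to2^V$ is identified with a valuation of Boolean variables $p^v$, for $p\in P$ and $v\in V$. We write $\mathcal K,x\models_\varepsilon\varphi$ if $\varphi$ holds at $x$ when $P$ is interpreted by $\varepsilon$. The size of a propositional formula is its size as a tree.

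**Definition 1.** An *encoding* of a CTL formula $\varphi$ at a state $x$ is a pair $(\mathit{ok},\mathit{val})$ of propositional formulas over the variables $p^v$ and a set $Z$ of *auxiliary variables*, such that for every $\varepsilon$:

- some valuation of $Z$ satisfies $\mathit{ok}$;
- under every such valuation, $\mathit{val}$ is true iff $\mathcal K,x\models_\varepsilon\varphi$.

Both $\exists Z.(\mathit{ok}\wedge\mathit{val})$ and $\forall Z.(\mathit{ok}\Rightarrow\mathit{val})$ then express that $\varphi$ holds at $x$.

### 2.3 Circuits and hints

$\mathrm{AC}^0$ denotes circuit families of polynomial size and constant depth, with negations and unbounded fan-in AND and OR gates. $\mathrm{AC}^0[\oplus]$ also allows unbounded fan-in parity gates. All our families can be built in time polynomial in $n$. A *word* is a string of $O(\log n)$ bits. We use three standard facts.

- $\mathrm{AC}^0$ can add and compare words, take the minimum or maximum of polynomially many words, and look up a word in a list.
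- For fixed $e$, $\mathrm{AC}^0$ can count the ones among polynomially many bits up to the threshold $\log^e n$ (see [6]).
- An $\mathrm{AC}^0[\oplus]$ circuit unfolds in polynomial time into a propositional formula, since the parity of $s$ bits has a formula of size $O(s^2)$.

We treat two settings at once, each given by a circuit class $\mathcal C$ and a parameter $\lambda$:
$$(\mathcal C,\lambda)=(\mathrm{AC}^0[\oplus],\lceil\log n\rceil)\qquad\text{or}\qquad(\mathcal C,\lambda)=(\mathrm{AC}^0,\lceil\log\log n\rceil).$$
In both, $m$ is the largest power of two with $m^7\le\lambda$. Thus $\lambda<(2m)^7$.

A *decoder* is a circuit family in $\mathcal C$ that reads an instance and an extra string, the *hint*. The required output may depend on *hidden data*, which the decoder does not see.

**Definition 2.** A task is *compressible* if, for every integer $c\ge1$, it has a decoder with hints of $O(n/\lambda^c)$ words such that, for all instances and hidden data, some hint produces a correct output.

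Nothing is required of the other hints. A constant number of compressible tasks can be chained. They can also be run on $n\lambda^{O(1)}$ vertices, since $c$ is arbitrary. We assume that $n$ is large in terms of the constants: for the finitely many other sizes, the hint can spell out the output. Lists in hints are padded to a fixed length.

## 3 Model-checking QCTL with few variables

### 3.1 Overview

Ranks are easy to check once they are written down. We therefore decode them from a short hint and check them afterwards. Soundness rests on this last check alone.

Following Barnes, Buss, Ruzzo and Schieber [4], the hint stores only every $L$-th level of ranks, where $L=\lambda^c$. The difficulty is to jump $L$ steps, to a suitable stored vertex, in constant depth. We first show how to follow $m$ pointers. We then reduce an arbitrary graph to a few pointers per vertex. Alternating these two operations a constant number of times gives jumps of length $L$.

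### 3.2 Composing functions

The following result is proved in Appendix A.

**Proposition 3.** *There is a decoder that, given functions $g_1,\dots,g_m:V\to V$ and a suitable hint of $O(m^3\,2^{-m^2}n)$ words, outputs $g_m\circ\dots\circ g_1$.*

Ranging over all intermediate values would take about $n^m$ terms. Instead, we write each table lookup over $\mathbb F_2$ as a linear map plus a correction computed from the hint. The linear map is supported on a graph of degree $n^{O(1/m)}$ that comes from a fixed family of polynomial size. So $m$ successive lookups involve only polynomially many walks.

The use of a few shared values to cut dependencies in a network goes back to Valiant [24]. Pudlák, Rödl and Sgall [19] showed that $o(n)$ shared parities already help in permuting a table. Our construction combines randomised routing [25] with ideas of Alman and Williams [3] and of Alman [2] on the non-rigidity of Kronecker powers: triangular factorisation, and the removal of indices of atypical weight.

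### 3.3 Reducing the out-degree

The next lemma uses random sampling in the manner of [9, 16].

**Lemma 4.** *Let $R=\lambda^c$. There is an $\mathrm{AC}^0$ decoder with hints of $O(n/R)$ words that has the following property. Given a total relation $E$, and for any hidden linear order $\prec$ on $V$, some hint makes it output functions $g_1,\dots,g_{R^2}$ with*
$$\min\nolimits_\prec E(v)\in\{g_1(v),\dots,g_{R^2}(v)\}\subseteq E(v)\qquad\text{for all }v.$$

*Proof.* Let $\mathrm{pos}(w)\ge1$ be the position of $w$ in $\prec$, and let $f(v)=\min_\prec E(v)$. Each edge $(v,w)$ gives a lower bound on $\mathrm{pos}(w)$, namely
$$\beta(v,w)=\begin{cases}\mathrm{pos}(f(v))&\text{if }w=f(v),\\ \mathrm{pos}(f(v))+1&\text{otherwise.}\end{cases}$$
For a sample $Y\subseteq V$, let $\mathrm{low}(w)$ be the largest $\beta(v,w)$ over edges $(v,w)$ with $v\in Y$, or $0$ if there is no such edge. Then $\mathrm{low}(w)\le\mathrm{pos}(w)$. Call an edge $(v,w)$ *informative* if $\beta(v,w)>\mathrm{low}(w)$.

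Put each vertex in $Y$ independently with probability $1/R$. Fix $w$ and list its predecessors $v$ by decreasing $\beta(v,w)$. Every informative edge into $w$ comes before the first sampled predecessor, so the expected number of such edges is less than $R$. By Markov's inequality, some $Y$ has at most $3n/R$ elements and leaves at most $3nR$ informative edges. At most $3n/R$ vertices then have $R^2$ or more informative outgoing edges. Call these vertices *exceptional*.

The hint lists $(v,f(v),\mathrm{pos}(f(v)))$ for each $v\in Y$, and $(v,f(v))$ for each exceptional $v$. From the first list the decoder computes $\mathrm{low}$. For exceptional $v$, it sets every $g_i(v)$ to $f(v)$. For other $v$, it orders $E(v)$ by increasing $\mathrm{low}$, breaking ties by name. It lets $g_i(v)$ be the $i$-th element, or the first one if there are fewer than $i$. This needs counting only up to $R^2$.

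Suppose that $w$ precedes $f(v)$ in this ordering. Then
$$\mathrm{low}(w)\le\mathrm{low}(f(v))\le\mathrm{pos}(f(v))<\beta(v,w),$$
so $(v,w)$ is informative. If $v$ is not exceptional, $f(v)$ is therefore among the first $R^2$ elements. ∎

### 3.4 Long jumps

Let $F$ be a total relation. A map $\tau$ from its vertices to a linearly ordered set is *stable for $F$* if $\tau(v)=\min\{\tau(w):w\in F(v)\}$ for all $v$.

**Lemma 5.** *The following task is compressible: given a total relation $F$, with a hidden map $\tau$ that is stable for $F$, output a total relation $F'\subseteq F^m$ for which $\tau$ is stable.*

*Proof.* Fix $c$. Apply Lemma 4 with an order that lists the vertices by increasing $\tau$. Let $G\subseteq F$ be the union of the graphs of the resulting $R^2$ functions. The map $\tau$ is stable for $G$, hence for $F'=G^m$.

The relation $G^m$ is the union of the graphs of $R^{2m}$ compositions of $m$ functions. We compute them in parallel by Proposition 3. Since $R^{2m}=2^{O(m\log m)}\le n$, the circuit has polynomial size. These compositions use $n\,2^{-m^2+O(m\log m)}=O(n/\lambda^c)$ words of hints in total. ∎

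**Proposition 6.** *Let $L$ be any fixed power of $\lambda$. The following task is compressible: given a relation $E$ on $V$, with a hidden linear order $\prec$, output relations $J_0,\dots,J_L$ such that*

- *$J_j\subseteq E^j$, and*
- *$\min_\prec E^j(v)\in J_j(v)$ whenever $E^j(v)\ne\emptyset$.*

*Proof.* Define a total relation $F$ on $(V\times\{0,\dots,L\})\cup\{\bot\}$. For $j\ge1$, the successors of $(v,j)$ are $\bot$ and all $(w,j-1)$ with $w\in E(v)$. The vertices $(v,0)$ and $\bot$ have only a self-loop.

Let $\tau(v,j)=\min_\prec E^j(v)$, where the minimum of the empty set is a new largest value $\infty$. Let $\tau(\bot)=\infty$. Then $\tau$ is stable for $F$.

Each application of Lemma 5 multiplies the length of the walks by at least $m\ge\lambda^{1/8}$. After a constant number of applications we obtain $F'\subseteq F^{L'}$, for some $L'\ge L$, such that $\tau$ is stable for $F'$. Put
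$$J_j=\{(v,w):((v,j),(w,0))\in F'\}.$$
A walk of length $L'$ from $(v,j)$ ends in $\bot$ or in some $(w,0)$ with $w\in E^j(v)$. This gives the first property. Since $\tau(w,0)=w$, stability gives the second. ∎

### 3.5 Computing the ranks

Let $(V,E)$ be a directed graph and let $T\subseteq V$. We write $\mathrm{dist}(v)$ for the length of a shortest walk from $v$ to $T$. We write $\mathrm{ht}(v)$, the *height* of $v$, for the supremum of the lengths of walks from $v$. Both take values in $\{0,\dots,n-1\}\cup\{\infty\}$.

**Theorem 7.** *For every constant $c$, there are $\mathrm{AC}^0[\oplus]$ circuits that read $(V,E,T)$ and a hint of $O(n/\log^c n)$ bits, and either reject or output two tables, such that:*

- *on every instance, some hint is not rejected;*
- *whenever the hint is not rejected, the tables are $\mathrm{dist}$ and $\mathrm{ht}$.*

*The same holds for $\mathrm{AC}^0$ with hints of $O(n\log n/(\log\log n)^c)$ bits.*

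*Proof.* We first show that computing the tables is compressible. As $c$ is arbitrary, this gives both bounds on the hints. Let $L=\lambda^c$.

*Distances.* Choose a residue $i$ such that the set $C$ of vertices with finite distance congruent to $i$ modulo $L$ has at most $n/L$ elements. The hint lists these vertices with their distances, so the decoder knows $\mathrm{dist}$ on $C\cup T$. Apply Proposition 6 with an order by increasing distance. With $\min\emptyset=\infty$, we claim that
$$\mathrm{dist}(v)=\min\{\,j+\mathrm{dist}(w):0\le j\le L,\ w\in J_j(v)\cap(C\cup T)\,\}.$$
Every term is at least $\mathrm{dist}(v)$, because $J_j\subseteq E^j$. If $\mathrm{dist}(v)$ is finite, take the least $j\ge0$ for which $\mathrm{dist}(v)-j$ is zero or congruent to $i$. Then $j<L$, and the least distance in $E^j(v)$ is $\mathrm{dist}(v)-j$. Hence $\min_\prec E^j(v)$ lies in $C\cup T$ and gives equality.

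*Infinite heights.* Let $W=\{v:\mathrm{ht}(v)=\infty\}$. Call a strongly connected component *final* if it contains a cycle and reaches no other component with a cycle. Then $W$ is the set of vertices that reach a final component. Moreover, a vertex of $W$ that is reachable from a final component belongs to that component.

Apply Proposition 6 with an order in which $W$ comes first. Let $K$ be a final component with $|K|\le L$, and let $v=\min_\prec K$. This vertex lies on a cycle of some length $j$ with $1\le j\le L$. Since $E^j(v)\cap W\subseteq K$, we have $v=\min_\prec E^j(v)$, and so $v\in J_j(v)$.

The hint also lists one vertex from each final component with more than $L$ vertices. There are at most $n/L$ such components. Let $T'$ consist of the listed vertices and all $v$ with $v\in J_j(v)$ for some $j\ge1$. Every vertex of $T'$ lies on a cycle, and $T'$ meets every final component. So $W$ is the set of vertices at finite distance from $T'$, which the first part computes.

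*Finite heights.* Choose a residue class modulo $L$ that contains the finite heights of at most $n/L$ vertices, and list these vertices with their heights. Let $C'$ consist of them and of the sinks, which have height $0$. Apply Proposition 6 with an order by decreasing height. For $v\notin W$,
$$\mathrm{ht}(v)=\max\{\,j+\mathrm{ht}(w):0\le j\le L,\ w\in J_j(v)\cap C'\,\}.$$
Indeed, no term exceeds $\mathrm{ht}(v)$. For $j\le\mathrm{ht}(v)$, the largest height in $E^j(v)$ is $\mathrm{ht}(v)-j$, so we can choose $j$ as for distances.

*Checking.* The circuit rejects unless the decoded tables $D$ and $H$ satisfy
$$D(v)=\begin{cases}0&\text{if }v\in T,\\1+\min_{w\in E(v)}D(w)&\text{otherwise,}\end{cases}\qquad H(v)=\begin{cases}0&\text{if }E(v)=\emptyset,\\1+\max_{w\in E(v)}H(w)&\text{otherwise.}\end{cases}$$
This test is in $\mathrm{AC}^0$, and the true tables pass it. Suppose that $D$ and $H$ pass it. A finite value $D(v)$ yields a walk of that length to $T$, so $D\ge\mathrm{dist}$. Induction on $\mathrm{dist}$ gives $D\le\mathrm{dist}$. Induction on $\mathrm{ht}$ gives $H=\mathrm{ht}$ outside $W$. Finally, a finite value of $H$ in $W$ would decrease forever along an infinite walk, which is impossible. ∎

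### 3.6 Reduction to QBF

**Theorem 8.** *Fix integers $c,t\ge1$. Given $\mathcal K$, $x$, $P$ and a CTL formula $\varphi$, one can build in polynomial time an encoding of $\varphi$ at $x$ with*

1. *$O(n/\log^c n)$ auxiliary variables per Until, if $\varphi$ has temporal height at most $t$;*
2. *at most $|\varphi|\cdot\big(n/t+O(n/\log^c n)\big)$ auxiliary variables, for arbitrary $\varphi$.*

*The degree of the polynomial depends on $c$ and $t$.*

*Proof.* Suppose that the truth values of $\psi_1$ and $\psi_2$ are known at all states. Put
$$E_1=\{(v,w)\in E:v\models\psi_1\wedge\neg\psi_2\},\qquad E_2=E_1\cup\{(v,v):v\models\neg\psi_1\wedge\neg\psi_2\}.$$
A state satisfies $\mathbf E\psi_1\mathbf U\psi_2$ iff its distance in $E_1$ to the $\psi_2$-states is finite. A path violates $\psi_1\mathbf U\psi_2$ iff it stays in $\psi_1\wedge\neg\psi_2$ either forever or until it meets $\neg\psi_1\wedge\neg\psi_2$. As $E$ is total, a state therefore satisfies $\mathbf A\psi_1\mathbf U\psi_2$ iff its height in $E_2$ is finite.

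We now unfold the $\mathrm{AC}^0[\oplus]$ circuits of Theorem 7 into formulas. For each occurrence of an Until, this gives an acceptance formula and one output formula per state. Their inputs are the truth values of the two arguments and $O(n/\log^c n)$ fresh variables for the hint. The modality $\mathbf{EX}$ is a disjunction over successors. All these formulas have size at most some $s=n^{O(1)}$.

For (1), substitute the formulas into one another from the bottom up. A proposition in $P$ is represented by the variables $p^v$, and any other proposition by constants. At each state, a subformula $\psi$ gets a formula of size $O(|\psi|s^t)$. Let $\mathit{val}$ be the formula for $\varphi$ at $x$, and let $\mathit{ok}$ be the conjunction of all acceptance formulas. Accepted hints can be chosen from the bottom up. If $\mathit{ok}$ holds, every output is correct by induction.

For (2), group the occurrences of temporal modalities by their nesting depth modulo $t$. Some group has at most $|\varphi|/t$ members. Give each member $n$ further variables, one per state. Add to $\mathit{ok}$ the equivalences between these variables and the member's output formulas, and use the variables in the enclosing subformulas. Substitutions are now nested at most $t$ deep, and the same argument applies. ∎

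**Corollary 9.** *Fix $c,t\ge1$. Given $\mathcal K$, $x$ and a prenex QCTL formula $\Phi=Q_1P_1\dots Q_kP_k.\varphi$, one can build in polynomial time a prenex QBF with blocks $Q_1,\dots,Q_k$ that is valid iff $\mathcal K,x\models\Phi$. It has $n$ variables per quantified proposition, plus auxiliary variables bounded as in Theorem 8. Its matrix need not be in CNF.*

*Proof.* Replace each quantified $p$ by the variables $p^v$, and add $Z$ to the last block. Take the matrix $\mathit{ok}\wedge\mathit{val}$ if $Q_k=\exists$, and $\mathit{ok}\Rightarrow\mathit{val}$ if $Q_k=\forall$. ∎

## 4 Applications

### 4.1 Connectivity and monadic NP

Consider graphs on $V=\{0,\dots,n-1\}$. A *built-in relation* is a relation on $V$ that depends only on $n$. A sentence of *monadic NP* consists of existential set quantifiers followed by a first-order formula. The modulo-2 counting quantifier states that an odd number of elements satisfy a formula.

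**Corollary 10.** *With suitable built-in relations, each of connectivity, directed acyclicity and directed $s$–$t$ reachability is definable in both of the following forms:*

1. *$\exists X.\theta$, where $X$ is a single set variable and $\theta$ is first-order with modulo-2 counting;*
2. *$\exists X\subseteq V\times\{0,\dots,t(n)-1\}.\ \theta$, where $\theta$ is first-order and $t(n)=O(\log n/(\log\log n)^c)$, for any fixed $c$.*

*Proof.* A graph is connected iff all distances to vertex $0$ are finite, and acyclic iff all heights are finite. Reachability is the finiteness of one distance. Add the relevant test to the circuits of Theorem 7, and store the hint in $X$. It fits for large $n$. The finitely many smaller graphs can be listed using a built-in order.

It remains to apply the usual translation of circuits into sentences [5]. Gates are named by tuples of vertices, and their types and wires are built-in relations. Each layer is described with $\exists$, $\forall$ and, for parity gates, the counting quantifier. ∎

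The conjecture of [8] says that the first form is impossible for connectivity without the counting quantifier. Any proof of it must therefore fail in the presence of parity. The second form shows that the $\Omega(\log n)$ bits per vertex required in [10, 26] are not required by first-order verifiers with arbitrary built-in relations. Directed reachability is also known to lie outside plain monadic NP [1].

### 4.2 The modal μ-calculus

**Theorem 11.** *Fix a closed formula $\varphi$ of the modal $\mu$-calculus. Given $\mathcal K$, $x$ and $P$, one can build in polynomial time a propositional formula $\alpha$, with a set $Z$ of $O(n\log\log n)$ auxiliary variables, such that $\mathcal K,x\models_\varepsilon\varphi$ iff $\varepsilon\models\exists Z.\alpha$. If the out-degree of $\mathcal K$ is bounded by a constant, $O(n)$ auxiliary variables suffice.*

*Proof.* Call a choice of successors in a graph *greedy* if, for some linear order, each non-sink chooses its least successor. Such a choice can be decoded from $O(n\log\log n)$ bits. To do so, add loops at the sinks, use Lemma 4 with $R=\lceil\log n\rceil$, and give one index in $\{1,\dots,R^2\}$ per vertex. For bounded out-degree, $O(1)$ bits per vertex name the choice directly.

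We use two known results. First, $\varphi$ holds at $x$ iff Even wins the model-checking parity game from its initial position [7]. This game has $O(n)$ positions and $O(1)$ priorities. It is computable in $\mathrm{AC}^0$ from $\mathcal K$ and $\varepsilon$, and its out-degree is bounded if that of $\mathcal K$ is. Even wins a play if the largest priority seen infinitely often is even. Second, Even wins on her whole winning region $W$ by always moving to a successor of least progress measure [15]. So she has a greedy winning strategy $\sigma$.

The hint gives $W$ and $\sigma$. Let $G$ be the graph on $W$ formed by the moves of $\sigma$ and all moves of Odd. For each odd priority $p$, let $G_p$ be the subgraph induced by the priorities at most $p$, and mark the positions of priority $p$. No marked position lies on a cycle of $G_p$. Hence the largest number $w_p(v)$ of marked positions on a walk from $v$ in $G_p$ is finite.

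Let $\mathrm{len}_p(v)$ be the length of a shortest walk that attains $w_p(v)$. Order the positions by decreasing $w_p$, and then by increasing $\mathrm{len}_p$. The hint gives the greedy choice for this order in $G_p$. It also flags the positions with $\mathrm{len}_p=0$, which we redirect to a new root. At every other position, the greedy choice is the first step of a shortest walk attaining $w_p$.

We obtain a tree in which $w_p(v)$ is the number of marked positions on the path from $v$ to the root. This number is the increase in the distance to the root when the edges leaving marked positions are subdivided. Theorem 7 decodes both distances from $o(n)$ bits.

The verifier checks that $W$ contains the initial position, that $\sigma$ is legal, and that $W$ is closed under $\sigma$ and under the moves of Odd. It also checks that each decoded $w_p$ is finite, never increases along an edge of $G_p$, and strictly decreases along edges that leave marked positions. These tests exclude every cycle of $G$ whose largest priority is odd. So they can be passed exactly when Even wins. The verifier is in $\mathrm{AC}^0[\oplus]$, and we unfold it into $\alpha$. ∎

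## 5 Conclusion

In polynomial size and without a new alternation, an Until costs $o(1)$ auxiliary variables per state. For a fixed prenex QCTL formula, almost all variables of the resulting QBF stand for the propositions that the formula itself quantifies.

Three questions remain. First, we do not know whether $n^{1-\delta}$ auxiliary variables suffice for some $\delta>0$. Second, our matrices are large and not in CNF, and the usual conversion to CNF adds polynomially many variables. It would be useful to know whether any saving survives at a practical size. Third, we have not settled the conjecture of Fagin, Stockmeyer and Vardi: without parity gates, our saving is only an arbitrary power of $\log\log n$.

## A Proof of Proposition 3

Let $d=\lceil\log n\rceil$, $X=\{0,1\}^d$ and $N=2^d<2n$. We regard $V$ as a subset of $X$ and extend the given functions by the identity. Write $m=2^\mu$ with $\mu\ge1$, and note that $m^6\le d$ in both settings. All matrices are over $\mathbb F_2$. A *table* is a map $\alpha:X\to\mathbb F_2^d$, viewed as an $N\times d$ matrix.

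Sections A.1–A.3 treat a single lookup $\alpha\mapsto\alpha\circ g$, for a function $g:X\to X$. Section A.4 chains $m$ lookups.

### A.1 Routes

Set
$$r=m^4,\qquad b=\Big\lfloor\frac{d-\mu r}{rm}\Big\rfloor,\qquad e=d+m^2-\mu r-rmb.$$
Then $e\ge0$, and
$$rmb\le d,\qquad \mu r+e\le m^2+\mu r+rm\le3m^5.\tag{1}$$

A *node* consists of $r$ *tapes* and a *tag* of $e$ bits. Each tape has $m$ *cells* of $b$ bits, indexed by $\{0,1\}^\mu$. It also has a *head*, which is an element of $\{0,1\}^\mu$ and points to one cell. The set $\mathcal N$ of nodes has $2^{m^2}N$ elements. For $x\in X$, let $\bar x$ be the contents of all $rm$ cells given by the first $rmb$ bits of $x$.

Identify $\mathcal N$ with the field of that size, and $X$ with a subset of it. A *seed* is a map $h:X\to\mathcal N$ of the form $h(y)=h_1y+h_0$ with $h_1\ne0$. There are at most $N^4$ seeds, and all are injective. For $y\ne y'$ and a uniform seed, $(h(y),h(y'))$ is a uniform pair of distinct nodes.

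Let $\gamma_1=0,\gamma_2,\dots,\gamma_m$ be a Gray code: it lists $\{0,1\}^\mu$ so that consecutive elements differ in one bit. The *route* of $x$ starts at the node $h(g(x))$ and has $m$ rounds. Round $s$ has two steps.

- *Write.* On each tape, the cell under the head is overwritten by the corresponding cell of $\bar x$.
- *Shift*, if $s<m$. Each head $a$ is replaced by $a\oplus\gamma_s\oplus\gamma_{s+1}$.

Each cell is written exactly once, so the route ends with contents $\bar x$. Let $\nu^-_s(x)$ and $\nu^+_s(x)$ be its nodes just before and just after the $s$-th write. Call $x$ *bad* if $\nu_s^+(x)=\nu_s^+(x')$ for some $s$ and some $x'$ with $g(x')\ne g(x)$.

**Lemma 12.** *For a uniform seed, each $x$ is bad with probability at most $m2^{-m^2}$.*

*Proof.* Fix $s$ and condition on $h(g(x))$. If $\nu_s^+(x')=\nu_s^+(x)$, the two routes started with the same heads. They have therefore written the same $q=srb$ bit positions, and the conditioning determines these positions.

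The contents $\bar x'$ and $\bar x$ must agree there, which leaves $N2^{-q}$ candidates for $x'$. The nodes $h(g(x'))$ and $h(g(x))$ must agree everywhere else. For a candidate with $g(x')\ne g(x)$, this has probability
$$\frac{2^q-1}{|\mathcal N|-1}\le\frac{2^q}{|\mathcal N|}.$$
Summing over the candidates gives at most $N/|\mathcal N|=2^{-m^2}$. Now sum over $s$. ∎

### A.2 A linear network

We define four kinds of matrices.

- $\mathrm{In}\in\mathbb F_2^{\mathcal N\times X}$ has its ones at the positions $(h(y),y)$.
- $W_s\in\mathbb F_2^{\mathcal N\times\mathcal N}$ describes the $s$-th write. Row $\nu$ is zero if no $x$ has $\nu_s^+(x)=\nu$. Otherwise it has a single one, in column $\nu_s^-(x)$ for the least such $x$.
- $\Sigma_s$ is the permutation matrix of the $s$-th shift.
- $\mathrm{Out}\in\mathbb F_2^{X\times\mathcal N}$ has its ones at the positions $(x,\nu_m^+(x))$.

**Lemma 13.** *For every table $\alpha$ and every $x$ that is not bad,*
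$$(\mathrm{Out}\;W_m\Sigma_{m-1}W_{m-1}\cdots\Sigma_1W_1\,\mathrm{In}\;\alpha)(x)=\alpha(g(x)).$$

*Proof.* We show that the current node of the route of $x$ always holds $\alpha(g(x))$. This is true at the start, and shifts preserve it.

At the $s$-th write, let $x'$ be least with $\nu_s^+(x')=\nu_s^+(x)$. Since $x$ is not bad, $g(x')=g(x)$, so both routes have the same starting node. For either route, $\nu_s^-$ is obtained from $\nu_s^+$ by restoring the cells under the heads to their starting values. Hence $\nu_s^-(x')=\nu_s^-(x)$, and $W_s$ copies the correct value. ∎

For $j\le\mu$, the $j$-th *slice* of a node consists of the $j$-th bits of its $r$ heads. We read it as a subset of $\{1,\dots,r\}$. A shift complements one slice and changes nothing else. Over $\mathbb F_2$,
$$\begin{pmatrix}0&1\\1&0\end{pmatrix}=\begin{pmatrix}1&1\\0&1\end{pmatrix}\begin{pmatrix}1&0\\1&1\end{pmatrix}\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$
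Taking $r$-th Kronecker powers, the matrix of complementation equals $MM^{\mathsf T}M$, where $M[I,I']=1$ iff $I\subseteq I'$.

So each $\Sigma_s$ is a product of three *inclusion matrices*, which act as $M$ or $M^{\mathsf T}$ on one slice and as the identity on all other bits. The product in Lemma 13 becomes
$$\mathrm{Out}\;A_k\cdots A_1\,\mathrm{In},\qquad k=4m-3,$$
where the $A_j$ are $m$ write matrices and $3(m-1)$ inclusion matrices.

### A.3 Removing the unbalanced nodes

A node is *balanced* if the size of each of its slices is within $m^3$ of $r/2$. By Hoeffding's inequality, a uniform slice violates this with probability at most $2\exp(-2m^6/r)=2\exp(-2m^2)$. The number of unbalanced nodes is therefore at most
$$2\mu\exp(-2m^2)\,2^{m^2}N\le m2^{-m^2}N.\tag{2}$$

Let $\Pi$ be the diagonal matrix that keeps the balanced nodes. Put
$$B_0=\Pi\,\mathrm{In},\qquad B_j=\Pi A_j\quad(1\le j\le k),\qquad S=\mathrm{Out}\;B_k\cdots B_0 .$$
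For a table $\alpha$, let $v_j=A_j\cdots A_1\,\mathrm{In}\,\alpha$ and $\eta_j=v_j-\Pi v_j$. Then $v_0=B_0\alpha+\eta_0$ and $v_j=B_jv_{j-1}+\eta_j$. Expanding this recurrence and using Lemma 13, we get
$$\alpha\circ g=S\alpha+\omega,\qquad\text{where}\quad\omega=\xi+\sum_{j=0}^{k}\mathrm{Out}\;B_k\cdots B_{j+1}\,\eta_j .\tag{3}$$
Here $\xi$ vanishes outside the bad elements, and each $\eta_j$ vanishes outside the unbalanced nodes. The hint will supply $\xi$ and the $\eta_j$.

Let $\Gamma_h(x)$ be the set of $y\in X$ such that the contents of $h(y)$ differ from $\bar x$ in at most $7r$ cells. This set does not depend on $g$.

**Lemma 14.** *If $S[x,y]\ne0$, then $y\in\Gamma_h(x)$. Moreover, $|\Gamma_h(x)|\le N^{11/m}$.*

*Proof.* If $S[x,y]\ne0$, there are balanced nodes $\nu_0=h(y),\nu_1,\dots,\nu_k=\nu_m^+(x)$ with $A_j[\nu_j,\nu_{j-1}]=1$ for all $j$.

An inclusion step changes no cell. It replaces one slice by a subset or a superset of it. Both sets have size within $m^3$ of $r/2$, so at most $2m^3$ heads move. There are fewer than $3m$ such steps, hence fewer than $6m^4=6r$ head moves in total. Including the $r$ initial positions, at most $7r$ cells are ever under a head.

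A write step moves no head and changes only cells under the heads. Since $\nu_k$ has contents $\bar x$, we conclude that $y\in\Gamma_h(x)$.

To specify $h(y)$ for some $y\in\Gamma_h(x)$, give its heads and tag, the set of differing cells, and the contents of these cells. By (1) and the injectivity of $h$,
$$\log|\Gamma_h(x)|\le 3m^5+rm+7rb\le4m^5+7d/m\le11d/m.\qquad∎$$

### A.4 The decoder

Let $\alpha_{m+1}$ be the identity table, and let $\alpha_i=\alpha_{i+1}\circ g_i$. The required output is $\alpha_1$. By Lemma 12, some seed $h$ gives at most $m^22^{-m^2}N$ bad elements, summed over $g_1,\dots,g_m$.

With this seed, (3) gives $\alpha_i=S_i\alpha_{i+1}+\omega_i$ for each $i\le m$. Put $\omega_{m+1}=\alpha_{m+1}$. By Lemma 14,
$$\alpha_1(x)=\sum_{i=1}^{m+1}\ \sum_{\substack{x_1=x\\ x_{j+1}\in\Gamma_h(x_j)\ (j<i)}}S_1[x_1,x_2]\cdots S_{i-1}[x_{i-1},x_i]\;\omega_i(x_i).\tag{4}$$

*The hint.* It contains $h$ and, for each $i\le m$, the nonzero rows of $\xi,\eta_0,\dots,\eta_k$ with their indices. By (2) and the choice of $h$, this takes $O(m^32^{-m^2}n)$ words.

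*Decoding in $\mathrm{AC}^0[\oplus]$.* We build one circuit for each seed and let the hint select among them. For a fixed seed, the matrices $\mathrm{In}$ and $\Pi$, the inclusion matrices and the sets $\Gamma_h(x)$ are constants. The route of $x$ depends only on $x$ and on the word $g_i(x)$. So the entries of $W_s$ and $\mathrm{Out}$ are computable in $\mathrm{AC}^0$.

Next, expand the matrix products that define $S_i$ and $\omega_i$ as sums over sequences of nodes. Fix a row $x$. Reading a sequence backwards, we count those that could contribute for some input:

- the last node has contents $\bar x$, which leaves at most $2^{3m^5}$ choices;
- each of the $m$ write steps leaves at most $2^{rb}$ choices;
- each of the fewer than $3m$ inclusion steps leaves at most $2^r$ choices.

This gives at most $2^{6m^5}N\le N^7$ sequences, and they can be listed without knowing the input. Each bit of $S_i$ and $\omega_i$ is thus a parity of polynomially many conjunctions.

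By Lemma 14, each inner sum in (4) has at most $(N^{11/m})^m=N^{11}$ terms, again listed in advance. So (4) adds one layer of conjunctions and one layer of parities. The whole circuit has constant depth and polynomial size, and it can be built in polynomial time.

*Decoding in $\mathrm{AC}^0$.* Each row of $\mathrm{In}$, $W_s$ and $\mathrm{Out}$ has at most one nonzero entry. Each row of an inclusion matrix has at most $2^r$. On any input, a row of one of the products above therefore has at most $2^{3m^5}$ contributing sequences. In particular, each row of $S_i$ has at most $2^{3m^5}$ nonzero entries.

It follows that every parity gate, including those for (4), receives at most $2^{O(m^6)}$ ones. When $\lambda=\lceil\log\log n\rceil$, we have $m^6\le\lambda^{6/7}$, so this number is at most $\log n$ for large $n$. We replace each parity gate by an $\mathrm{AC}^0$ circuit that counts up to $\log n$. This proves Proposition 3 in both settings. ∎
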